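# Decorrelation and the length of the elastic net path

Claude

*Autonomous unpublished manuscript*

**Summary.** The elastic net is a lasso whose correlation matrix has been shrunk towards the identity. Without shrinkage its solution path can have exponentially many linear segments; with complete shrinkage it has at most $p+1$. We ask how much shrinkage is needed to keep the path short, and we determine the worst case between these extremes. For $p$ standardized predictors and ridge parameter $0<\lambda_2\le p$, the logarithm of the largest number of segments has exact order $p\log(2+\lambda_2)/(1+\lambda_2)$. Hence the path is guaranteed to have polynomial length if and only if $\lambda_2$ is at least a fixed fraction of $p$. No variable can leave the model when $\lambda_2\ge(p-1)/4$, and this threshold is sharp. For $4\lambda_2+4\le m\le\sqrt p$, the largest number of segments with at most $m$ variables is $p^{\Theta\{m/(1+\lambda_2)\}}$. The upper bounds hold for all correlations, responses and sample sizes.

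*Keywords*: Decorrelation; Elastic net; LARS algorithm; Lasso; Path complexity; Perceptron

## 1. Introduction and motivation

Let $\mathbf y$ be a centred response, and let the columns $\mathbf x_1,\ldots,\mathbf x_p$ of $\mathbf X$ be standardized, i.e. centred and of unit length. The elastic net estimate of Zou and Hastie (2005) is $1+\lambda_2$ times the minimizer of

$$|\mathbf y-\mathbf X\boldsymbol\beta|^2+\lambda_2|\boldsymbol\beta|^2+\lambda_1|\boldsymbol\beta|_1. \tag{1}$$

Their theorem 2 identifies it as a lasso in which the correlation matrix $\Sigma=\mathbf X^{\mathrm T}\mathbf X$ is replaced by

$$(\Sigma+\lambda_2\mathbf I)/(1+\lambda_2), \tag{2}$$

an operation that they called decorrelation. For fixed $\lambda_2$ the estimate is piecewise linear in $\lambda_1$, as for any lasso (Osborne *et al.*, 2000; Efron *et al.*, 2004). Their algorithm LARS-EN follows this path one segment at a time, so its cost is governed by the number of segments. The two ends of the family behave very differently.

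(a) At $\lambda_2=0$ we have the lasso. For unrestricted designs its path can have $(3^p+1)/2$ segments (Mairal and Yu, 2012).

(b) As $\lambda_2\to\infty$ we obtain univariate soft thresholding. Each variable enters once and stays, so there are at most $p+1$ segments.

How much decorrelation does it take to pass from (a) to (b)?

Existing results say little about the middle of this range. The example of Mairal and Yu (2012), which followed an exponential example for support vector machines (Gärtner *et al.*, 2012), uses columns of very different lengths. Dragović and Gajić (2024) showed that standardization lowers the worst case, but their upper bound is still exponential and makes no use of a ridge penalty. Li and Singer (2018) proved a polynomial bound for randomly perturbed designs. At the other end, conditions that prevent variables from leaving were given by Efron *et al.* (2004), Donoho and Tsaig (2008) and Duan *et al.* (2011). The last of these showed that correlations of size at most $1/(2p-3)$ suffice, which by expression (2) covers $\lambda_2\ge2p-4$. We know of no subexponential bound in terms of $p$ and $\lambda_2$ alone that applies once variables can leave.

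In this paper we find the order of the logarithm of the worst case length for every $\lambda_2>0$. For $2\le\lambda_2\le p$ the longest path behaves like a counter with about $p/\lambda_2$ digits, each taking about $\lambda_2$ values. The main work is to prove that no design can do substantially worse.

Section 2 states the results. Section 3 develops the upper bounds, which rest on short descriptions of the active sets, and Section 4 constructs the counter. Section 5 discusses what remains open. All proofs are in Appendix A.

## 2. Length of the path

### 2.1. Definition

We write $\lambda$ for $\lambda_2>0$. The factor $1+\lambda$ has no effect on the segments, so we work with the minimizer $\boldsymbol\beta$ of criterion (1). Put $\mathbf x_{p+j}=-\mathbf x_j$, and let $b_j$ and $b_{p+j}$ be the positive and negative parts of $\beta_j$. The optimality conditions are

$$\lambda b_j=(z_j)_+,\qquad z_j=\mathbf x_j^{\mathrm T}(\mathbf y-\mathbf X\boldsymbol\beta)-\lambda_1/2,\qquad j=1,\ldots,2p. \tag{3}$$

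The *active set* $A=\{j:z_j>0\}$ records the selected variables and their signs, so $|A|\le p$. Given $A$, conditions (3) are linear. Thus each active set occupies an interval of values of $\lambda_1>0$, on which $\boldsymbol\beta$ is affine. A *segment* is such an interval of positive length.

Let $S(p,\lambda)$ be the largest number of segments over all standardized data sets with $p$ predictors and any sample size. Let $S_m(p,\lambda)$ be the largest number of segments with $|A|\le m$. An orthogonal design shows that $S(p,\lambda)\ge p+1$.

### 2.2. The whole path

*Theorem 1.* There is an absolute constant $C$ such that, for all $p\ge1$ and $0<\lambda\le p$,

$$\frac1{40}\,\frac{p\log(2+\lambda)}{1+\lambda}\;\le\;\log S(p,\lambda)\;\le\;C\,\frac{p\log(2+\lambda)}{1+\lambda}.$$

For fixed $\lambda$ the worst case remains exponential in $p$, but the base of the exponential tends to 1 as $\lambda$ grows. For $\lambda=p^a$ with $0<a<1$ it is $\exp\{\Theta(p^{1-a}\log p)\}$. Together with theorem 2 below, theorem 1 shows that $S(p,\lambda)$ is polynomially bounded along a sequence $\lambda=\lambda(p)$ if and only if $\liminf\lambda/p>0$.

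The theorem can also be read as a statement about the lasso. A correlation matrix has smallest eigenvalue above $1-\varepsilon$ exactly when it has the form (2) with $1+\lambda=1/\varepsilon$ and $\Sigma$ non-singular. Our examples have non-singular $\Sigma$. So, for $1/p\le\varepsilon\le\frac12$, the longest lasso path for such matrices has $\exp[\Theta\{\varepsilon p\log(1/\varepsilon)\}]$ segments. No condition on the largest eigenvalue is imposed.

### 2.3. When no variable leaves

*Theorem 2.* On a segment with $|A|\le4\lambda+1$, no coefficient decreases in absolute value as $\lambda_1$ decreases. In particular, if $\lambda\ge(p-1)/4$, then no variable ever leaves and $S(p,\lambda)=p+1$. If $p\ge3$ and $\lambda<(p-1)/4$, there is a standardized data set on which a variable leaves.

This part of the picture is elementary. Theorem 1 says that polynomial length persists well below the threshold. At $\lambda=p/100$, for example, a variable may leave and return many times, yet the total number of such events is polynomially bounded.

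### 2.4. Sparse models

When $p$ is very large, the path is usually followed only while the model is small. If we stop before it exceeds $m$ variables, we visit at most $S_m(p,\lambda)$ segments. Counting all signed subsets gives $S_m(p,\lambda)\le(2p+1)^m$. Decorrelation divides this exponent by a quantity of order $\lambda$.

*Theorem 3.* For $\lambda\ge8$ and $1\le m\le p$,

$$S_m(p,\lambda)\le(96p)^{104(1+m/\lambda)}. \tag{4}$$

For all $\lambda>0$ and $4\lambda+4\le m\le\sqrt p$, the ratio of $\log S_m(p,\lambda)$ to $m\log(p)/(1+\lambda)$ lies between two positive absolute constants.

Thus a ridge parameter proportional to the intended model size already gives a polynomial bound, however many candidate predictors there are.

## 3. Why decorrelation shortens the path

We attach to each active set a short code, and we show that few active sets can share a code. The codes come from the perceptron argument of Novikoff (1962), and their use is in the spirit of sample compression (Littlestone and Warmuth, 1986). In this section the data are fixed, $\lambda\ge8$ and $\rho=2/\lambda$.

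### 3.1. A change of parameter

Append a coordinate equal to 1 to each of the $2p$ signed predictors, and let $\tilde{\mathbf X}$ be the resulting matrix. Put

$$\mathbf M=\tilde{\mathbf X}^{\mathrm T}\tilde{\mathbf X}/\lambda,\qquad q_j=\mathbf x_j^{\mathrm T}\mathbf y,\qquad t=|\boldsymbol\beta|_1-\lambda_1/2.$$

The extra coordinate adds 1 to every inner product, so conditions (3) become

$$\mathbf z+\mathbf M\mathbf z_+=\mathbf q+t\mathbf 1. \tag{5}$$

For any $A\subseteq\{1,\ldots,2p\}$, let $\mathbf D_A$ be the diagonal matrix indicating $A$, and define

$$\mathbf K_A=\tilde{\mathbf X}^{\mathrm T}(\lambda\mathbf I+\tilde{\mathbf X}\mathbf D_A\tilde{\mathbf X}^{\mathrm T})^{-1}\tilde{\mathbf X},\qquad \boldsymbol\zeta_A=\mathbf 1-\mathbf K_A\mathbf D_A\mathbf 1.$$

We call the entries of $\boldsymbol\zeta_A$ *slopes*, because $\boldsymbol\zeta_A=\mathrm d\mathbf z/\mathrm dt$ on a segment with active set $A$.

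*Lemma 1.* Let $A$ and $B$ be any index sets.

(a) Every entry of $\mathbf K_A$ has absolute value at most $\rho$, and $\mathbf u^{\mathrm T}\mathbf K_A\mathbf u\ge(\mathbf 1^{\mathrm T}\mathbf u)^2/(\lambda+|A|)$ for all $\mathbf u$.

(b) We have

$$\boldsymbol\zeta_A-\boldsymbol\zeta_B=-\mathbf K_B(\mathbf D_A-\mathbf D_B)\boldsymbol\zeta_A,\qquad \mathbf K_A-\mathbf K_B=-\mathbf K_B(\mathbf D_A-\mathbf D_B)\mathbf K_A.$$

Choose one point on each segment. When comparing two of them, we write $(A,\mathbf z,t,\boldsymbol\zeta)$ and $(A',\mathbf z',t',\boldsymbol\zeta')$, and we let $F$ be the symmetric difference of $A$ and $A'$.

*Lemma 2.* If $A\ne A'$ then $t\ne t'$. Label the points so that $t<t'$, and put

$$\mathbf g=\frac{\mathbf z'-\mathbf z}{t'-t},\qquad \eta=\sum_{j\in F}|g_j|.$$

Then $g_j>0$ on $A'\setminus A$ and $g_j<0$ on $A\setminus A'$. There are non-negative vectors $\mathbf h$ and $\mathbf h'$, supported on $F$, such that

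$$\boldsymbol\zeta=\mathbf g+\mathbf K_A\mathbf h,\qquad \boldsymbol\zeta'=\mathbf g-\mathbf K_{A'}\mathbf h',\qquad |\mathbf h|_1+|\mathbf h'|_1=\eta>0. \tag{6}$$

In particular,

$$|\zeta_j-g_j|+|\zeta_j'-g_j|\le\rho\eta\quad\text{for every }j. \tag{7}$$

### 3.2. Two short codes

Call an index $j$ *balanced* for $\mathbf K\mathbf u$ if $\rho\le(\mathbf K\mathbf u)_j\le3\rho$. An *update* at an unbalanced index $j$ increases $u_j$ by 1 if $(\mathbf K\mathbf u)_j<\rho$, and decreases it by 1 otherwise. Given an active set $A$, order the indices by increasing $|\zeta_j|$, breaking ties by $j$. We use two procedures.

(a) Start from $\mathbf u=0$. Repeatedly update the first index that is unbalanced for $\mathbf K_A\mathbf u$, until there is none. Call the result $\mathbf u(A)$.

(b) Start from $\mathbf w=0$ and $B=A$. Visit each $j\in A$ once, in order. Update at $j$ until it is balanced for $\mathbf K_B\mathbf w$, and then delete $j$ from $B$. Call the result $\mathbf w(A)$.

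With $\mathbf w=\mathbf w(A)$, give each of the $2p$ indices the weight $\nu_j=|w_j|+3\rho$.

*Lemma 3.* Let $|A|\le m$ and $U=8(1+m/\lambda)$. Procedure (a) makes at most $U$ updates, and procedure (b) makes at most $4U$. If $Q=\{i:|\zeta_i|\le\theta\}$ for some $\theta$, then for $j\in A\cap Q$

$$\bigl|(\mathbf K_{A\setminus Q}\mathbf D_Q\mathbf w)_j-2\rho\bigr|\le\rho+\rho\sum_{i\in Q:\,|\zeta_i|\ge|\zeta_j|}\nu_i. \tag{8}$$

### 3.3. Counting the active sets with a given code

The first code places the active sets on a line. Define $\phi(A)=\mathbf u(A)^{\mathrm T}\boldsymbol\zeta_A/\rho$.

*Lemma 4.* Suppose that $A\ne A'$ and $\mathbf u(A)=\mathbf u(A')$, and put $\delta=|\phi(A)-\phi(A')|$. Then

$$\eta\le\delta\le3\eta,\qquad \max_{j\in F}|\zeta_j|\le2\delta,\qquad \delta\le3\sum_{j\in F}|\zeta_j|, \tag{9}$$

and the same holds with $\boldsymbol\zeta'$ in place of $\boldsymbol\zeta$. For fixed $A$, the integer $\lfloor\log_2\delta\rfloor$ takes at most $48p$ values as $A'$ varies.

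Given an integer $L\ge4$, the *scale* of two distinct real numbers $x$ and $x'$ is $\lfloor\log_L|x-x'|\rfloor$. The next lemma combines a shifted grid (Hochbaum and Maass, 1985) with the usual count for trees of small rank (Ehrenfeucht and Haussler, 1989).

*Lemma 5.* Let $\Phi$ be a finite set of real numbers, and let $s$ be an integer. Suppose that the pairs containing any given $x\in\Phi$ have at most $s$ different scales. Suppose also that each $x$ has a set $E(x)$ of at most $a$ integers, and that the scale of every pair $x,x'$ lies in $E(x)\cup E(x')$. Then

$$|\Phi|\le L^{4a}\exp(6s/L).$$

The second code supplies the sets $E(x)$. Let $L$ be the power of 2 in $[\lambda,2\lambda)$, and put $l_j=\lfloor\log_L|\zeta_j|\rfloor$ when $\zeta_j\ne0$. Call an integer $k$ *regular for* $A$ if

$$\sum_{j:\ \zeta_j\ne0,\ l_j\le k+1}\nu_j\,2^{\,l_j-k}\le\frac1{500}. \tag{10}$$

The left-hand side, summed over all $k$, is at most $4\sum_j\nu_j$. Hence at most $2000\sum_j\nu_j$ integers are irregular for $A$.

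*Lemma 6.* Suppose that $A\ne A'$, $\mathbf u(A)=\mathbf u(A')$ and $\mathbf w(A)=\mathbf w(A')$. Then the scale of $\phi(A)$ and $\phi(A')$ is irregular for at least one of $A$ and $A'$.

This is the central step. At a regular scale, the relevant part of $\mathbf w$ involves only slopes that are nearly 0 on both segments. Yet the variables that enter and the variables that leave push this combination of slopes in the same direction, so it cannot stay near 0. Lemmas 3–6 give the upper bound in theorem 1.

## 4. A worst case example

*Theorem 4.* Let $k_0$, $k$ and $d$ be positive integers with $p\ge k_0+d(k+4\lambda+2)$. There is a standardized data set with non-singular $\Sigma$ whose path has at least $k_0k^d$ segments with $|A|\le k_0+d(4\lambda+3)$.

The example has an initial layer of $k_0$ variables followed by $d$ further layers. Each further layer contains $k$ *digit variables* and a group of about $4\lambda$ correlated variables. The group, once selected, cancels the direct effect of $\lambda_1$ on the digit variables. These then respond to a weak signal from the previous layer: they select its integer part and pass on its fractional part. Multiplying linear pieces by composition, and extracting digits in this way, are familiar from neural networks (Bartlett *et al.*, 1998; Montúfar *et al.*, 2014).

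For $\lambda=\alpha p$ with fixed $0<\alpha<\frac14$, we can take $d=\lceil1/(4\alpha)\rceil-1$ and $k_0=k$ proportional to $p$. This gives

$$S(p,\alpha p)\ge c_\alpha\,p^{\lceil1/(4\alpha)\rceil} \tag{11}$$

for some $c_\alpha>0$. So the worst case jumps from linear to at least quadratic as $\alpha$ falls below $\frac14$.

## 5. Discussion

Decorrelation was introduced to stabilize the lasso and to select correlated variables together. We have shown that it also controls the length of the path, with $p/\lambda$ playing the role of a dimension. The two effects are related: in our example it is the selection of whole groups that makes a long path possible, and the size of these groups limits how many digits the counter can have.

Theorems 1 and 3 are sharp only up to constant factors in the exponent. Our upper constants are much too large for numerical use, and we do not know whether the exponent in inequality (11) is exact. The sample size is unrestricted in our definitions. The examples can be realized with $p+1$ observations, and a much smaller sample may force a shorter path. Finally, the examples use finely tuned correlations, so they describe what can be guaranteed and say little about typical data.

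## Appendix A: Proofs

### A.1. Proof of lemma 1

Let $\mathbf H=\lambda\mathbf I+\tilde{\mathbf X}\mathbf D_A\tilde{\mathbf X}^{\mathrm T}$. The columns of $\tilde{\mathbf X}$ have squared length 2, and $\mathbf H^{-1}$ has norm at most $1/\lambda$. This bounds the entries of $\mathbf K_A$. If $\mathbf e$ is the unit vector of the appended coordinate, then $\tilde{\mathbf X}^{\mathrm T}\mathbf e=\mathbf 1$ and $\mathbf e^{\mathrm T}\mathbf H\mathbf e=\lambda+|A|$. By the Cauchy–Schwarz inequality,

$$(\mathbf 1^{\mathrm T}\mathbf u)^2=(\mathbf e^{\mathrm T}\tilde{\mathbf X}\mathbf u)^2\le(\lambda+|A|)\,\mathbf u^{\mathrm T}\mathbf K_A\mathbf u.$$

Direct multiplication gives $(\mathbf I+\mathbf M\mathbf D_A)\mathbf K_A=\mathbf M$. Hence $\mathbf I+\mathbf M\mathbf D_A$ has inverse $\mathbf I-\mathbf K_A\mathbf D_A$, and

$$\mathbf K_A=(\mathbf I+\mathbf M\mathbf D_A)^{-1}\mathbf M,\qquad \boldsymbol\zeta_A=(\mathbf I+\mathbf M\mathbf D_A)^{-1}\mathbf 1. \tag{12}$$

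Thus $(\mathbf I+\mathbf M\mathbf D_B)\boldsymbol\zeta_A=\mathbf 1-\mathbf M(\mathbf D_A-\mathbf D_B)\boldsymbol\zeta_A$. Multiplying by $(\mathbf I+\mathbf M\mathbf D_B)^{-1}$ gives the first identity in part (b). The second follows in the same way, with $\mathbf M$ in place of $\mathbf 1$.

### A.2. Proof of lemma 2

Put $\mathbf d=\mathbf z'_+-\mathbf z_+$. If $t=t'$, equation (5) gives

$$0=\mathbf d^{\mathrm T}(\mathbf z'-\mathbf z)+\mathbf d^{\mathrm T}\mathbf M\mathbf d\ge|\mathbf d|^2,$$

so $A=A'$. For $t<t'$, the signs of $g_j$ on $F$ follow from the definition of an active set. Let

$$\mathbf h=\frac{\mathbf z'_+-\mathbf D_A\mathbf z'}{t'-t},\qquad \mathbf h'=\frac{\mathbf z_+-\mathbf D_{A'}\mathbf z}{t'-t}.$$

These vectors vanish off $F$. On $F$ their entries are $|z_j'|/(t'-t)$ and $|z_j|/(t'-t)$, which add to $|g_j|$. Subtracting equation (5) at the two points gives

$$(\mathbf I+\mathbf M\mathbf D_A)\mathbf g+\mathbf M\mathbf h=\mathbf 1=(\mathbf I+\mathbf M\mathbf D_{A'})\mathbf g-\mathbf M\mathbf h'.$$

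Now equations (12) give equations (6), and lemma 1(a) gives inequality (7).

### A.3. Proof of lemma 3

For $|B|\le m$, let $\Psi=\mathbf u^{\mathrm T}\mathbf K_B\mathbf u-4\rho\mathbf 1^{\mathrm T}\mathbf u$. By lemma 1(a),

$$\Psi\ge-4\rho^2(\lambda+m)=-\rho U.$$

Changing $u_j$ by $\pm1$ changes $\Psi$ by $\pm2\{(\mathbf K_B\mathbf u)_j-2\rho\}+(\mathbf K_B)_{jj}$. For an update this is less than $-\rho$. Since $\Psi$ starts at 0, procedure (a) makes at most $U$ updates.

In procedure (b), an index $j$ is balanced when it is deleted. By lemma 1(b),

$$(\mathbf K_{B\setminus\{j\}}\mathbf w)_i-(\mathbf K_B\mathbf w)_i=(\mathbf K_{B\setminus\{j\}})_{ij}\,(\mathbf K_B\mathbf w)_j.$$

A deletion therefore changes each entry of $\mathbf K_B\mathbf w$ by at most $3\rho^2$. It raises $\Psi$, evaluated at $\mathbf w$, by

$$(\mathbf K_{B\setminus\{j\}}\mathbf w)_j(\mathbf K_B\mathbf w)_j\le(3\rho+3\rho^2)\,3\rho\le12\rho^2.$$

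Hence there are at most $U+12\rho m\le4U$ updates.

An update changes each entry of $\mathbf K_B\mathbf w$ by at most $\rho$, so it cannot jump across $[\rho,3\rho]$. All updates at an index $i$ thus have the same sign, and their number is the final value of $|w_i|$. The set $A\cap Q$ is visited first. After it has been visited, the current vector is $\mathbf D_Q\mathbf w$ and $B=A\setminus Q$. An index $j\in A\cap Q$ was balanced just before its deletion. The updates and deletions since then have involved only indices $i\in Q$ with $|\zeta_i|\ge|\zeta_j|$. Each such index has moved the $j$th entry by at most $\rho|w_i|+3\rho^2=\rho\nu_i$, which proves inequality (8).

### A.4. Proof of lemma 4

Take $t<t'$. Every index is balanced for both $\mathbf K_A\mathbf u$ and $\mathbf K_{A'}\mathbf u$, so equations (6) give

$$\rho\{\phi(A)-\phi(A')\}=(\mathbf K_A\mathbf u)^{\mathrm T}\mathbf h+(\mathbf K_{A'}\mathbf u)^{\mathrm T}\mathbf h'\in[\rho\eta,3\rho\eta].$$

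On $F$, inequality (7) bounds both $|\zeta_j|$ and $|\zeta'_j|$ by $\eta+\rho\eta\le2\delta$. By lemma 1(b),

$$\rho\delta=|(\mathbf K_{A'}\mathbf u)^{\mathrm T}(\mathbf D_A-\mathbf D_{A'})\boldsymbol\zeta|\le3\rho\sum_{j\in F}|\zeta_j|,$$

and here the roles of $A$ and $A'$ can be exchanged. This proves inequalities (9).

If $\lfloor\log_2\delta\rfloor=i$, these inequalities imply that

$$1\le3\sum_{j:\,|\zeta_j|<2^{i+2}}|\zeta_j|\,2^{-i}.$$

When the right-hand side is summed over all integers $i$, each of the $2p$ indices contributes at most 24. So at most $48p$ values of $i$ occur.

### A.5. Proof of lemma 5

We may assume that $\Phi\subset[0,\infty)$. Choose an integer $T$ that exceeds every scale by at least 2, and translate $\Phi$ by a uniform random element of $[0,L^T)$. The digit of $x$ in position $i$ is $\lfloor x/L^i\rfloor\bmod L$. For each translated point, the digits in positions below $T$ are independent and uniform.

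Retain a point if, for each of its scales $k$, its digit in position $k+1$ is neither 0 nor $L-1$. This has probability at least $(1-2/L)^s\ge\exp(-4s/L)$. Fix a translation that retains at least this proportion of $\Phi$. Two retained points with scale $k$ lie in the same grid cell of length $L^{k+2}$ and in different cells of length $L^k$. So the highest position in which their digits differ is $k$ or $k+1$.

Arrange the retained points in the tree of their digit expansions. Each point passes through at most $2s$ branching vertices. At a vertex that branches on position $i$, the points $x$ for which neither $i$ nor $i-1$ belongs to $E(x)$ must all lie under one child. Call it the default child; if there are no such points, choose any child. Each point takes a non-default child at most $2a$ times. A point is determined by the ranks, along its route, of the branching vertices where it does so, together with the digits taken there. The number of retained points is therefore at most

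$$\sum_{i\le2a}\binom{2s}{i}L^i\le L^{4a}\sum_i\binom{2s}{i}L^{-i}\le L^{4a}\exp(2s/L).$$

### A.6. Proof of lemma 6

Take $t<t'$, put $\varepsilon=1/500$ and suppose that $k=\lfloor\log_L\delta\rfloor$ is regular for both sets. Define

$$W=\{j:|g_j|\le\delta\},\qquad J=\{j\in W:|g_j|\ge2\rho\delta\}.$$

Since $\eta\le\delta$, we have $F\subseteq W$. The following objects are therefore common to the two segments:

$$B=A\setminus W=A'\setminus W,\qquad \mathbf v=\mathbf D_W\mathbf w,\qquad \mathbf c=\mathbf K_B\mathbf v,\qquad \hat{\mathbf g}=\mathbf D_J\mathbf g.$$

#### A.6.1. Estimates on one segment

We show that

$$c_j\ge\rho/2\quad\text{for }j\in A\cap J, \tag{13}$$

$$\sum_{j\in W}|\zeta_j-\hat g_j|\le4\varepsilon\delta,\qquad \sum_{j\in A\cap W}|c_j|\,|\zeta_j-\hat g_j|\le22\varepsilon\rho\delta,\qquad |\mathbf v^{\mathrm T}\boldsymbol\zeta|\le3\varepsilon\rho\delta. \tag{14}$$

The same argument gives these bounds for $A'$ and $\boldsymbol\zeta'$.

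Let $Q=\{j:|\zeta_j|\le2\delta\}$, which contains $W$ by inequality (7). Divide its indices with $\zeta_j\ne0$ into

$$Q_1=\{j\in Q:l_j\ge k-1\},\qquad Q_i=\{j:l_j=k-i\},\quad i\ge2.$$

All of them have $l_j\le k+1$, because $2\delta<L^{k+2}$. Condition (10) and $\nu_j\ge3\rho$ give

$$\sum_{j\in Q_1\cup\dots\cup Q_i}\nu_j\le2^i\varepsilon,\qquad |Q_i|\le\frac{2^i\varepsilon}{3\rho}. \tag{15}$$

As $\mathbf w$ has integer entries and $2\varepsilon<1$, it vanishes on $Q_1$. If $j\in Q\setminus Q_1$, then $|\zeta_j|<\delta/L\le\rho\delta/2$, so $|g_j|<2\rho\delta$ and $j\in W\setminus J$. Hence both $J$ and $Q\setminus W$ are contained in $Q_1$, and $\mathbf v=\mathbf D_Q\mathbf w$.

By inequality (7), $|\zeta_j-\hat g_j|\le3\rho\delta$ throughout $W$. For $j\in Q_i$ with $i\ge2$ we have $\hat g_j=0$ and $|\zeta_j|\le\delta L^{1-i}\le(\rho\delta/2)8^{2-i}$. Therefore

$$|\zeta_j-\hat g_j|\le32\rho\delta\,8^{-i}\quad\text{for }j\in W\cap Q_i,\ i\ge1. \tag{16}$$

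Indices with $\zeta_j=0$ have $\hat g_j=0$ and contribute nothing to inequalities (14).

Let $\mathbf c^0=\mathbf K_{A\setminus Q}\mathbf v$. Inequalities (8) and (15) give $|c^0_j-2\rho|\le\rho(1+2^i\varepsilon)$ on $A\cap Q_i$. By lemma 1(b),

$$\mathbf c^0-\mathbf c=\mathbf K_B\mathbf D_{A\cap(Q\setminus W)}\mathbf c^0,$$

and each entry of this vector has absolute value at most $\rho\,|Q_1|\,4\rho\le3\varepsilon\rho$. Thus

$$|c_j-2\rho|\le\rho(1+2^i\varepsilon+3\varepsilon)\quad\text{for }j\in A\cap Q_i.$$

The case $i=1$ proves inequality (13), and in general $|c_j|\le2^{i+1}\rho$ on $A\cap Q_i$. Using inequalities (15) and (16), we bound the three quantities in (14) respectively by

$$\frac{32}3\varepsilon\delta\sum_{i\ge1}4^{-i},\qquad \frac{64}3\varepsilon\rho\delta\sum_{i\ge1}2^{-i},\qquad 32\varepsilon\rho\delta\sum_{i\ge2}4^{-i}.$$

This proves inequalities (14).

#### A.6.2. Comparison of the two segments

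Inequalities (9) and (14) give

$$\sum_{j\in F\cap J}|g_j|\ge\sum_{j\in F}|\zeta_j|-4\varepsilon\delta\ge\frac\delta3-4\varepsilon\delta\ge\frac\delta4.$$

Apply lemma 1(b) to the pairs $(A,B)$ and $(A',B)$, and then use inequalities (14):

$$\begin{aligned}
\mathbf v^{\mathrm T}(\boldsymbol\zeta-\boldsymbol\zeta')&=\sum_{j\in A'\cap W}c_j\zeta'_j-\sum_{j\in A\cap W}c_j\zeta_j\\
&\ge\sum_{j\in A'\cap J}c_jg_j-\sum_{j\in A\cap J}c_jg_j-44\varepsilon\rho\delta\\
&=\sum_{j\in F\cap J}c_j|g_j|-44\varepsilon\rho\delta\;\ge\;\left(\tfrac18-44\varepsilon\right)\rho\delta.
\end{aligned}$$

The last line uses the signs in lemma 2, and inequality (13) for both sets. By inequalities (14), the left-hand side is at most $6\varepsilon\rho\delta$. This is a contradiction, since $50\varepsilon<\frac18$.

### A.7. Proof of theorem 4

The notation here is independent of Section 3.

#### A.7.1. Preliminaries

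Any linearly independent unit vectors can be embedded isometrically among the centred vectors of a space with one more dimension. So it suffices to specify their inner products. Given offsets $\boldsymbol\omega$, choose $\mathbf y$ in their span with $\mathbf X^{\mathrm T}\mathbf y=\Lambda\mathbf 1+\boldsymbol\omega$, and write $\lambda_1/2=\Lambda-\tau$. Suppose that $\mathbf z,\boldsymbol\beta\in\mathbb R^p$ satisfy

$$\mathbf z=\boldsymbol\omega+\tau\mathbf 1-\Sigma\boldsymbol\beta,\qquad \lambda\boldsymbol\beta=\mathbf z_+. \tag{17}$$

For large $\Lambda$ we have $\lambda_1>0$ and $z_{p+j}=-z_j-\lambda_1<0$, so conditions (3) hold. One value of $\Lambda$ serves any finite list of such solutions. If no $z_j$ is 0, the active set persists for nearby $\tau$ and gives a segment. Unused predictors can be taken orthogonal to each other, to the remaining predictors and to $\mathbf y$.

For an integer $N>4\lambda$ with $N\ge2$, put $\kappa=\sqrt{\lambda/N}<\frac12$. A *group* with unit axis $\mathbf e$ consists of the vectors

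$$\kappa\mathbf e+\sqrt{1-\kappa^2}\,\mathbf f_i,\qquad i=1,\ldots,N,$$

where the $\mathbf f_i$ are the unit vertices of a regular simplex centred at 0 and orthogonal to $\mathbf e$. The members of a group are linearly independent, and their sum is $N\kappa\mathbf e$.

#### A.7.2. The design

Take $N=\lfloor4\lambda\rfloor+2$, $a=2\kappa^2$, $\sigma=\lambda+1-a$ and $R>k(k+1)\sigma/a$. Note that $R>1$. Take $d$ mutually orthogonal groups, with axes $\mathbf e_1,\ldots,\mathbf e_d$ and offsets 0. The other predictors and their offsets are

$$\begin{aligned}
\mathbf x_{0i}&=\mathbf g_{0i},&\omega_{0i}&=1-i,&&1\le i\le k_0,\\
\mathbf x_{li}&=2\kappa\mathbf e_l+\sqrt{1-4\kappa^2}\,\mathbf g_{li},\quad&\omega_{li}&=-\varepsilon^lR^i\,i,\quad&&1\le l\le d,\ 1\le i\le k.
\end{aligned}$$

The $\mathbf g_{li}$ are unit vectors orthogonal to all the groups. They are mutually orthogonal except in adjacent layers, where we require

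$$\mathbf x_{li}^{\mathrm T}\mathbf x_{l-1,j}=-\varepsilon R^i\gamma_{l-1,j}.$$

Here $\gamma_{01}=(k+1)(1+\lambda)$, $\gamma_{0j}=2(-1)^{j-1}\gamma_{01}$ for $j\ge2$, and $\gamma_{lj}=(k+1)\sigma R^{-j}$ for $l\ge1$. For small $\varepsilon>0$ the required Gram matrix of the $\mathbf g_{li}$ is close to the identity. So these vectors exist, and all the predictors are linearly independent.

#### A.7.3. The segments

We seek solutions of equations (17) in which every group is active. Since $N\kappa^2=\lambda$, the equations for group $l$ are satisfied by the common coefficient

$$\Bigl(\tau-a\sum_j\beta_{lj}\Bigr)\Big/(2\lambda), \tag{18}$$

provided that this is positive. The group then contributes $\tau-a\sum_j\beta_{lj}$ to $(\Sigma\boldsymbol\beta)_{li}$, which cancels the term $\tau$ in $z_{li}$. Write

$$\beta_{li}=\varepsilon^l\bar\beta_{li},\qquad z_{li}=\varepsilon^l\bar z_{li},\qquad \theta_l=\sum_j\gamma_{l-1,j}\bar\beta_{l-1,j}.$$

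The remaining equations are $\lambda\bar\beta_{li}=(\bar z_{li})_+$, where

$$\begin{aligned}
\bar z_{0i}&=\tau-i+1-\bar\beta_{0i}+\varepsilon^2\gamma_{0i}\sum_jR^j\bar\beta_{1j},\\
\bar z_{li}&=R^i(\theta_l-i)-a\sum_j\bar\beta_{lj}-(1-2a)\bar\beta_{li}+\varepsilon^2\gamma_{li}\sum_jR^j\bar\beta_{l+1,j},\qquad l\ge1.
\end{aligned} \tag{19}$$

The last term is absent when $l=d$.

First put $\varepsilon=0$ in equations (19). Then $\bar\beta_{0i}=(\tau-i+1)_+/(1+\lambda)$. As $\tau$ runs through $(i_0-1,i_0)$, where $1\le i_0\le k_0$, exactly the first $i_0$ variables of layer 0 are active, and $\theta_1$ runs through $(0,k+1)$.

Suppose next that $\theta_l=i+f$, with $i\in\{1,\ldots,k\}$ and $1/(k+1)\le f<1$. Then layer $l$ is solved by $\bar\beta_{li}=R^if/\sigma$ and $\bar\beta_{lj}=0$ for $j\ne i$. Indeed $\bar z_{li}=\lambda\bar\beta_{li}>0$, and $\bar z_{lj}<0$ for $j>i$. For $j<i$,

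$$\bar z_{lj}\le R^{i-1}k-\frac{aR^i}{\sigma(k+1)}<0.$$

The signal passed to the next layer is $\theta_{l+1}=(k+1)f$.

Now fix $i_0\in\{1,\ldots,k_0\}$ and $i_1,\ldots,i_d\in\{1,\ldots,k\}$. Define numbers in $[1,k+1)$ backwards by $\theta_{d+1}=1$ and $\theta_l=i_l+\theta_{l+1}/(k+1)$, and choose $\tau\in(i_0-1,i_0)$ to produce this $\theta_1$. We obtain a solution in which $i_0$ variables of layer 0 are active, $i_l$ is the only active digit variable of layer $l$, and no $\bar z_{li}$ is 0.

With this active set and $\tau$ fixed, the active coefficients satisfy a linear system that depends continuously on $\varepsilon$. At $\varepsilon=0$ it is triangular, with diagonal entries $1+\lambda$ and $\sigma$. Its solution is therefore continuous near $\varepsilon=0$, and all the strict signs persist. The coefficients (18) tend to $\tau/(2\lambda)>0$. A single small $\varepsilon>0$ thus works for all $k_0k^d$ choices. They give different active sets, each of size at most $k_0+d(N+1)\le k_0+d(4\lambda+3)$.

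### A.8. Proof of theorem 1

#### A.8.1. Upper bound

For $\lambda<8$ use $S(p,\lambda)\le3^p$. For $8\le\lambda\le p$, let $L$ be the power of 2 in $[\lambda,2\lambda)$. Lemma 3 gives, for every active set,

$$|\mathbf u|_1\le16p/\lambda,\qquad |\mathbf w|_1\le64p/\lambda,\qquad \sum_j\nu_j\le76p/\lambda.$$

The number of vectors $\mathbf v\in\mathbb Z^{2p}$ with $|\mathbf v|_1\le V$ is at most

$$L^V\sum_{\mathbf v\in\mathbb Z^{2p}}L^{-|\mathbf v|_1}=L^V\Bigl(\frac{L+1}{L-1}\Bigr)^{2p}\le L^V\exp(6p/L).$$

So there are at most $L^{80p/\lambda}\exp(12p/\lambda)$ pairs $(\mathbf u,\mathbf w)$.

On the active sets that share a given pair, $\phi$ is injective by lemma 4. Since $L$ is a power of 2, the scale is determined by $\lfloor\log_2\delta\rfloor$, so each point has at most $s=48p$ scales. Let $E\{\phi(A)\}$ consist of the integers that are irregular for $A$. By lemma 6, lemma 5 applies with $a=152000\,p/\lambda$. Multiplying the two counts gives $S(p,\lambda)\le L^{O(p/\lambda)}$, as required.

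#### A.8.2. Lower bound

Take $k_0=1$, $k=\lceil\lambda\rceil+1$ and $d=\lfloor(p-1)/(5\lambda+4)\rfloor$. If $d\ge1$, theorem 4 gives $S(p,\lambda)\ge k^d$, where $d\ge p/\{20(1+\lambda)\}$ and $k^2\ge2+\lambda$. If $d=0$, then $p<5(1+\lambda)$, and

$$\frac{p\log(2+\lambda)}{1+\lambda}\le5\log(2+p)\le10\log(1+p)\le10\log S(p,\lambda).$$

### A.9. Proof of theorem 2

Let $\mathbf X_A$ contain the active signed predictors. As $\lambda_1/2$ decreases, $\mathbf b_A$ changes at rate $(\mathbf X_A^{\mathrm T}\mathbf X_A+\lambda\mathbf I)^{-1}\mathbf 1$. Fix $j\in A$ and put $B=A\setminus\{j\}$. By block inversion, the $j$th entry of this rate is a positive multiple of

$$1-\mathbf x_j^{\mathrm T}\mathbf X_B(\mathbf X_B^{\mathrm T}\mathbf X_B+\lambda\mathbf I)^{-1}\mathbf 1.$$

The singular values of $\mathbf X_B(\mathbf X_B^{\mathrm T}\mathbf X_B+\lambda\mathbf I)^{-1}$ have the form $s/(s^2+\lambda)\le1/(2\sqrt\lambda)$. The displayed quantity is therefore at least $1-\sqrt{|B|/(4\lambda)}$, which is non-negative when $|A|\le4\lambda+1$. If $\lambda\ge(p-1)/4$, this applies on every segment. The active sets are then nested, so there are at most $p+1$ of them.

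For the converse, use the setting of Section A.7.1. Take a group of size $N=p-1>4\lambda$, with axis $\mathbf e$ and offsets 0. Add $\mathbf x_p=\alpha\mathbf e+\sqrt{1-\alpha^2}\,\mathbf g$ with offset 1, where $2\kappa<\alpha<1$ and $\mathbf g$ is a unit vector orthogonal to the group. At $\tau=-\frac12$, equations (17) are solved with only $\mathbf x_p$ active. For large $\tau$ they are solved with group coefficients $\tau/(2\lambda)$ and $\beta_p=0$, because then

$$z_p=1+\tau\{1-\alpha/(2\kappa)\}<0.$$

So $\mathbf x_p$ leaves the model.

### A.10. Proof of theorem 3

#### A.10.1. Upper bound

By theorem 2 it suffices to prove inequality (4) for $8\le\lambda\le p$. Put $U=8(1+m/\lambda)\le8\rho p$, and now let $L$ be the power of 2 in $(48p,96p]$. Classify the active sets with $|A|\le m$ by the entire ordered list of signed updates made in procedure (a). There are at most $(4p+1)^U$ lists, and the list determines $\mathbf u$. Let $E\{\phi(A)\}$ consist of the integers within distance 1 of $\lfloor\log_L|\zeta_j|\rfloor$ for some listed index $j$ with $\zeta_j\ne0$. It has at most $3U$ elements.

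Suppose that two sets with the same list have a scale $k$ belonging to neither of their sets $E$, and take $t<t'$. On each segment, a listed index is either *small*, with absolute slope below $L^{k-1}\le\delta/L$, or *large*, with absolute slope at least $L^{k+2}>2\delta$. By inequality (7), it is of the same kind on both segments.

Let $\mathbf v$ be the sum of the updates preceding the first update at a large index, or the sum of all updates if there is none. Procedure (a) always updates an unbalanced index of smallest absolute slope. By inequalities (9), every index of $F$ is therefore balanced for both $\mathbf K_A\mathbf v$ and $\mathbf K_{A'}\mathbf v$. As $\mathbf v$ involves only small indices, equations (6) give

$$\frac{\rho\delta}3\le\rho\eta\le\mathbf v^{\mathrm T}(\boldsymbol\zeta-\boldsymbol\zeta')\le\frac{2U\delta}L<\frac{\rho\delta}3,$$

which is a contradiction. Lemma 5 thus applies to each class, with $s=48p$ and $a=3U$. Since $U\ge8$,

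$$S_m(p,\lambda)\le(4p+1)^U(96p)^{12U}\exp(6)\le(96p)^{13U}.$$

This is inequality (4). Together with $S_m(p,\lambda)\le(2p+1)^m$ for $\lambda<8$, it gives the upper bound in the second assertion.

#### A.10.2. Lower bound

Let $4\lambda+4\le m\le\sqrt p$. Take $k_0=1$, $k=\lceil\sqrt p\,\rceil$ and $d=\lfloor(m-1)/(4\lambda+3)\rfloor\ge1$. Then $1+d(4\lambda+3)\le m$, and

$$1+d(k+4\lambda+2)\le m+d(k-1)\le\sqrt p+p/3\le p.$$

Theorem 4 gives $S_m(p,\lambda)\ge p^{d/2}$, and $d\ge m/\{16(1+\lambda)\}$.
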